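# Correlated Rounding under Arbitrary Linear Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** In correlated rounding, many fractional points are rounded with shared randomness so that marginals are preserved and expected distances grow by a bounded factor, called the stretch. Chen et al. introduced the problem for one cardinality constraint, where constant stretch is now known. We determine the optimal stretch for general linear constraints. For every real $m\times k$ matrix of rank $d$ with columns of Euclidean norm at most one, we give a rounding with exact marginals and stretch $O(\sqrt d)$ that always preserves every constraint up to $O(\log^5(m+k))$. The stretch is optimal up to a constant factor, even if the permitted violation is raised to $k^{0.49}$. A cardinality constraint can additionally be kept exactly. This yields an $O(\sqrt d)$-approximation for metric multi-labeling with linear side constraints, with polylogarithmic additive violation.

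**Keywords and phrases** correlated rounding, dependent rounding, discrepancy, metric labeling

## 1 Introduction

Randomized rounding [19] replaces a point $y\in[0,1]^k$ by a random $0/1$ vector with mean $y$. If the coordinates are rounded independently, a linear constraint may be violated by order $\sqrt k$. Dependent rounding and discrepancy algorithms reduce this violation by coordinating the coordinates. Chen, Di Castro, Karnin, Lewin-Eytan, Naor and Schwartz [8] asked for coordination across inputs as well.

A *correlated rounding* is a random map $z:[0,1]^k\to\{0,1\}^k$ with $\mathbb E z(y)=y$ for every $y$. It has *stretch* $\alpha$ if
$$\mathbb E\|z(y)-z(y')\|_1\le\alpha\|y-y'\|_1\qquad\text{for all }y,y'.$$
Chen et al. posed the problem for general polytopes and obtained stretch $O(\log k)$ for uniform matroids. Naor et al. [18] replaced $k$ by the rank of the matroid. Cesari and Colomboni [7] obtained constant stretch by completing the analysis of a sampler of Anari, Haqi and Ma [2].

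These results concern a single cardinality constraint, or disjoint ones. Yet labels may belong to overlapping categories, consume several resources, or be subject to balance requirements. Such conditions are described by a matrix $A$, and we want $Az(y)$ to be close to $Ay$. Some error is unavoidable, because the resulting polytopes need not be integral. We ask how much stretch is needed to make this error nearly as small as when a single point is rounded. Our two main theorems answer the question.

▶ **Theorem 1.** *Let $A\in\mathbb R^{m\times k}$ have rank $d\ge1$ and columns of Euclidean norm at most $1$. There is a random map $z:[0,1]^k\to\{0,1\}^k$ such that, for all $y,y'$:*

1. *$\|A(z(y)-y)\|_\infty=O(\log^5(m+k))$ always;*
2. *$\mathbb E z(y)=y$;*
3. *$\mathbb E\|z(y)-z(y')\|_1\le O(\sqrt d)\,\|y-y'\|_1$.*

*The constants are absolute. The map can be evaluated in expected polynomial time, using real arithmetic and elementary functions.*

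▶ **Theorem 2.** *For every integer $t\ge2$ and prime $p>t$ there is a matrix $A$ with $2p$ rows, $k=p^t$ unit columns and rank $d\in[p,2p]$ with the following property. Every correlated rounding of stretch at most $\sqrt d/(3t)$ satisfies $\mathbb E\|A(z(y)-y)\|_\infty^2\ge k^{1-1/t}/192$ for some $y$.*

Thus stretch of order $\sqrt d$ suffices for polylogarithmic error, and it is necessary even for error $k^{0.49}$. The stretch in Theorem 1 has no logarithmic factors. The map does not depend on right-hand sides, so each point may have its own. By scaling, if every label belongs to at most $t$ of $m$ categories, all category counts are preserved up to $O(\sqrt t\log^5(m+k))$. We have not optimized the exponent $5$.

The uniform matroid constraints of [8] can be imposed exactly at the same time. For this we use [7] as a black box.

▶ **Theorem 3.** *For $A$ as in Theorem 1 and every $n$, there is a correlated rounding of stretch $O(\sqrt d)$ for which $\|z(y)\|_1$ always equals $\lfloor\|y\|_1\rfloor$ or $\lceil\|y\|_1\rceil$. For any $n$ given points, with probability at least $1-1/(2n)$ all of them satisfy $\|A(z(y)-y)\|_\infty=O(\log^5(n+m+k))$.*

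In *metric multi-labeling* (MML) [8], each of $n$ objects $u$ receives a vector $z^u\in\{0,1\}^k$ with $1\le\|z^u\|_1\le b_u$. The cost is a nonnegative combination of the terms $z^u_i$, $1-z^u_i$ and $\|z^u-z^{u'}\|_1$. We add *side constraints*, which require $Az^u$ to lie in a box that may depend on $u$.

▶ **Theorem 4.** *For every feasible instance of MML with side constraints, one can efficiently find a labeling of expected cost $O(\sqrt d)\cdot\mathrm{OPT}$. It meets the cardinality bounds exactly and the side constraints up to an additive $O(\log^5(n+m+k))$.*

We next describe the approach. A natural algorithm rounds one coordinate at a time and cancels its error by a least-squares correction to later coordinates. Sharing the thresholds of this algorithm meets two obstacles.

The first is a cascade. One changed decision can change about $\sqrt d$ later decisions, and each of these causes corrections of its own. We therefore use a *soft threshold*, which leaves a prescribed fraction of the variance unrounded. When this fraction exceeds the leverage of the coordinate by a sufficient factor, successive generations of corrections contract in a weighted $\ell_2$ norm. One pass leaves total variance $d\cdot\mathrm{polylog}(m+k)$. Further passes halve it repeatedly, and each loses only a factor $1+O(1/\log(m+k))$ in our estimates.

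The second obstacle is that a least-squares correction may have large $\ell_1$ norm, for example when many short columns cancel a long one. We divide the columns fractionally into classes in which total variance times leverage is $O(d)$. The division depends on the input, so we must also prove that it is stable.

Several ingredients come from earlier work. Polylogarithmic error for a single point follows from Banaszczyk's theorem [3, 4]; see [11] for recent progress. Least-squares error feedback appears in Klein's sampler [14] and in the Gram–Schmidt walk [5, 13], and a related feedback rule appears in [1]. Our soft threshold has Lamperti's generalized arcsine law [15]. The classes come from a regularized form of Maronna's scatter estimator [17], whose geodesic convexity is known [22]. The reduction to a change in one coordinate is from [8], and differentiating a shared-randomness sampler is central to [2].

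The closest work on general matrices is by Gupta et al. [12]. They maintain low-discrepancy signs with $O(m\log T)$ amortized changes over $T$ insertions and deletions. Their algorithm handles adaptive updates, but it uses the update history and controls only consecutive inputs. Gamarnik et al. [10] prove limits for a different notion of stability on random matrices.

## 2 Preliminaries

Let $v_1,\dots,v_k$ be the columns of $A$. Zero columns can be rounded by separate shared thresholds, so assume there are none. Fix an integer $L\ge\max\{L_0,\log_2(m+k)\}$, where $L_0$ is a sufficiently large absolute constant. For Theorem 1, take the least such $L$. Set
$$\lambda=L^7,\qquad \varepsilon=L^{-2},\qquad\eta=5/L,\qquad T=\lceil\log_2(dL^4)\rceil\le2L,\qquad\mu=2^T.$$
The letter $C$ denotes absolute constants that do not depend on $L_0$.

Write $\sigma(p)=p(1-p)$. For a point $x$, put $\sigma_i=\sigma(x_i)$, $\nu(x)=\sum_i\sigma_i$ and $\|\delta\|_x^2=\sum_i\delta_i^2/\sigma_i$. By Cauchy–Schwarz,
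$$\|\delta\|_1\le\sqrt{\nu(x)}\,\|\delta\|_x.\tag{1}$$
If $W_1,\dots,W_k\in[0,1]$ have conditional means, given the past, at most constants $\beta_1,\dots,\beta_k$, then successive conditioning gives
$$\mathbb E\exp\Big(\theta\sum_iW_i\Big)\le\exp\Big(\theta(1+\theta)\sum_i\beta_i\Big)\qquad(0\le\theta\le1).\tag{2}$$

We use three known results.

- **Freedman's inequality** [9]. Suppose a martingale starts at $0$, has increments bounded by $R$ in absolute value, and has total conditional variance at most $V$. It leaves $[-\tau,\tau]$ with probability at most $2\exp(-\tau^2/(2V+R\tau))$.
- **Matrix Chernoff bound** [20]. Suppose independent positive semidefinite $m\times m$ matrices have norm at most $R$ and expected sum $\succeq\beta I$. Their sum is $\succeq\beta I/2$ except with probability $me^{-\beta/(8R)}$.
- **Signing** [3, 4]. Any set of columns of $A$ has signs with $\|\sum\pm v_i\|_\infty\le C\sqrt L$, and they can be found in expected polynomial time.

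## 3 Building Blocks

We start with the soft threshold. Let $p\in(0,1)$ and $q\in(0,\frac12]$, and let $U$ be uniform on $(0,1)$. Define $S=S(p,q,U)$ by
$$\log\frac S{1-S}=\frac1q\Big(\log\frac p{1-p}+G\Big),\qquad G=\log\frac{\sin\pi qU}{\sin\pi q(1-U)}.$$
Extend it continuously by $S=p$ for $p\in\{0,1\}$. Put $J=\partial S/\partial p$ and $R=q\,\partial S/\partial q$.

▶ **Lemma 5.** *We have $J\ge0$ and*
$$\mathbb ES=p,\quad\mathbb E\sigma(S)=q\sigma(p),\quad\mathbb EJ=1,\quad\mathbb E\frac{J^2}{\sigma(S)}=\frac1{q\sigma(p)},\quad\mathbb ER=0,\quad\mathbb E\frac{R^2}{\sigma(S)}\le Cq\sigma(p).$$

**Proof.** Put $\theta=\log(p/(1-p))$ and $\ell=(\theta+G)/q$. A change of variables shows that $G$ has density
$$\frac{\sin\pi q}{2\pi q(\cosh g+\cos\pi q)}\le e^{-|g|}.$$
Its Fourier transform is a standard integral, equal to $\sinh(\pi qt)/(q\sinh\pi t)$. An independent standard logistic variable $\Lambda$ has characteristic function $\pi t/\sinh\pi t$, so $q\Lambda-G$ is again standard logistic. Hence
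$$\mathbb ES=\Pr[\Lambda\le\ell]=\Pr[q\Lambda-G\le\theta]=p.$$

The chain rule gives $J=\sigma(S)/(q\sigma(p))$ and $R=\sigma(S)(\partial_qG-\ell)$. We have $\sigma(S)\le e^{-|\ell|}$. Also $|\partial_qG|\le C$, because $t\cot t$ is Lipschitz on $[0,\pi/2]$. We may therefore differentiate $\mathbb ES=p$ under the expectation. This gives $\mathbb EJ=1$ and $\mathbb ER=0$, and the formula for $J$ gives the other two equalities. Finally,
$$\mathbb E[\sigma(S)\ell^2]\le q\int\ell^2e^{-|\ell|}e^{-|q\ell-\theta|}\,d\ell\le Cqe^{-|\theta|}\le Cq\sigma(p),$$
which proves the last inequality. ◀

Next we construct classes $c=0,\dots,L$, with scales $\rho_c=2^{-c}/\lambda$. Coordinate $i$ will send a fraction $\phi_{ic}$ of its error to class $c$, and will take part in that class's corrections with weight $w_{ic}$. Write
$$s_{ic}=\sigma_iw_{ic},\qquad\bar w_{ic}=w_{ic}+\mathbf 1[\phi_{ic}>0],\qquad B_c=\lambda I+\sum_is_{ic}v_iv_i^\top.$$

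▶ **Lemma 6.** *There are continuously differentiable functions $\phi_{ic},w_{ic}$ of $x\in[0,1]^k$ such that:*

- **(W1)** *$0\le\phi_{ic}\le w_{ic}$, $0<w_{ic}\le2$ and $\sum_c\phi_{ic}=1$;*
- **(W2)** *$\sum_is_{ic}\le7d/\rho_c$;*
- **(W3)** *$\bar w_{ic}\,v_i^\top B_c^{-1}v_i\le6\rho_c$;*
- **(W4)** *if a dot denotes $\partial/\partial x_j$, then $|\dot w_{ic}|\le1$ and $\sum_i\sigma_i(\dot w_{ic}^2+\dot\phi_{ic}^2)/w_{ic}\le CL^4\rho_c$.*

**Proof.** Define
$$u(t)=\frac{t^L}{1+t^{L+1-1/L}},\qquad F(t)=tu(t),\qquad\kappa(t)=\frac{tu'(t)}{u(t)}\in[-1+1/L,\,L].$$
The function $F$ is increasing, $F(1)=\frac12$, and $F\le2$ on $(0,2^L]$. Also $u\le1$. Considering $t\le\frac12$ and $t>\frac12$ separately gives $u\le2^{-L}+2F$.

Fix $c$ and write $\rho=\rho_c$. Consider the equation
$$Q=\lambda I+\sum_i\sigma_iu(t_i)v_iv_i^\top,\qquad t_i=v_i^\top Q^{-1}v_i/\rho.\tag{3}$$
With $\Omega(t)=\int_0^tu$, it says that $P=Q^{-1}$ is a critical point of
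$$\lambda\operatorname{tr}P-\log\det P+\rho\sum_i\sigma_i\Omega(v_i^\top Pv_i/\rho)$$
on the positive definite cone. This function tends to infinity at the boundary and at infinity. It is strictly convex along each curve $P^{1/2}e^{aZ}P^{1/2}$, $a\in\mathbb R$, with $Z\ne0$ symmetric. Indeed, along such a curve the trace is strictly convex, $\log\det$ is affine, and $\log(v_i^\top Pv_i)$ is convex, while $\Omega\circ\exp$ is convex and increasing. Any two points of the cone lie on such a curve, so (3) has a unique positive definite solution. Since $Q\succeq\lambda I$, we have $t_i\le2^c$.

Put $n_i=Q^{-1/2}v_i$, $u_i=u(t_i)$ and $\kappa_i=\kappa(t_i)$. The matrix $\sum_i\sigma_iu_in_in_i^\top$ is $\preceq I$ and has rank at most $d$. Taking its trace gives
$$\sum_i\sigma_iF(t_i)\le d/\rho.\tag{4}$$

Now linearize (3). Let $Z=Q^{-1/2}\dot QQ^{-1/2}$ and $\gamma_i=\dot t_i/t_i=-n_i^\top Zn_i/\|n_i\|^2$. Conjugating the linearized equation by $Q^{-1/2}$ and taking its inner product with $Z$ gives
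$$\|Z\|_F^2+\sum_i\sigma_iu_i\kappa_i\|n_i\|^2\gamma_i^2=(1-2x_j)\,u_j\,n_j^\top Zn_j\le2\rho\|Z\|_F.$$
Moreover,
$$\sum_i\sigma_iu_i\|n_i\|^2\gamma_i^2\le\sum_i\sigma_iu_i\|Zn_i\|^2\le\|Z\|_F^2.$$
Since $\kappa_i\ge-1+1/L$, the left side of the first display is at least $\|Z\|_F^2/L$, for every symmetric $Z$. The linearization is therefore invertible, and $Q$ is smooth in $x$ by the implicit function theorem. We also obtain $\|Z\|_F\le2L\rho$, and hence
$$|\gamma_i|\le2L\rho,\qquad\sum_i\sigma_iF(t_i)\gamma_i^2\le4L^2\rho.\tag{5}$$

Restore the class index. Fix a $C^1$ nondecreasing function $\vartheta$ that equals $0$ on $[0,1]$ and $\pi/2$ on $[2,\infty)$. Define
$$\psi_{ic}=\cos\vartheta(t_{ic})\prod_{c'>c}\sin\vartheta(t_{ic'}),\qquad\phi_{ic}=\psi_{ic}^2,\qquad w_{ic}=u(t_{ic})+\phi_{ic}.$$
Since $t_{i0}\le1$, the sum $\sum_c\phi_{ic}$ telescopes to $1$. This proves (W1).

By (4), $\sum_i\sigma_iu(t_{ic})\le1+2d/\rho_c$. If $c<L$ and $\phi_{ic}>0$, then $t_{i,c+1}>1$. So (4) for class $c+1$ gives $\sum_i\sigma_i\phi_{ic}\le4d/\rho_c$. For $c=L$ this bound follows from $k\le1/\rho_L$. This proves (W2).

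We have $B_c\succeq Q$ and $F(t_{ic})\le2$, and $\phi_{ic}>0$ implies $t_{ic}<2$. These facts give (W3).

For (W4), note that
$$|\dot u_{ic}|\le Lu_{ic}|\gamma_{ic}|,\qquad\frac{\dot\phi_{ic}^2}{w_{ic}}\le4\dot\psi_{ic}^2,\qquad|\dot\psi_{ic}|\le C\sum_{c'\ge c}\mathbf 1[t_{ic'}\ge1]\,|\gamma_{ic'}|.$$
By (5), $|\dot w_{ic}|\le CL^2/\lambda\le1$. By (5) and $u\le2^{-L}+2F$, we get $\sum_i\sigma_i\dot u_{ic}^2/w_{ic}\le CL^4\rho_c$. By Cauchy–Schwarz and (5), $\sum_i\sigma_i\dot\psi_{ic}^2\le CL\sum_{c'\ge c}L^2\rho_{c'}\le CL^3\rho_c$. ◀

The last building block is the processing order. Draw independent levels $h_i\in\{0,\dots,L\}$ with $\Pr[h_i\ge h]=2^{-h}$, and renumber the coordinates so that $h_1\le\dots\le h_k$. This order does not depend on $x$. Set
$$g_{ic}=2^{\min(h_i,c)}\rho_c\in[\rho_c,1/\lambda],\qquad M_{ic}=\lambda I+\sum_{l>i}s_{lc}v_lv_l^\top.$$
Note that $g_{ic}$ is nondecreasing in $i$. Call the order *good at $x$* if, for all $i,j,c$,
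$$\bar w_{jc}\,v_j^\top M_{ic}^{-1}v_j\le48g_{ic},\tag{6}$$
$$\sum_{l\ge i}s_{lc}\le15d/g_{ic}.\tag{7}$$

▶ **Lemma 7.** *Fix an axis-parallel segment in $[0,1]^k$ of length at most $2^{-L}$. With probability at least $1-2^{-5L}$, the order is good at all of its points.*

**Proof.** Work first at one endpoint. For $0\le h\le c$, let $B_c^h=\lambda I+\sum_{l:h_l\ge h}s_{lc}v_lv_l^\top$. Its mean is $\succeq2^{-h}B_c$. After conjugation by $B_c^{-1/2}$, the random summands have norm at most $2\rho_c$ by (W3). The deterministic summand can be split into pieces that are just as small. Since $2^h\rho_c\le1/\lambda$, the matrix and scalar Chernoff bounds and (W2) give
$$B_c^h\succeq2^{-h-1}B_c,\qquad\sum_{l:h_l\ge h}s_{lc}\le\frac{14d}{2^h\rho_c}$$
for all $h\le c$, except with probability $(L+1)^2(m+1)e^{-\lambda/16}\le2^{-5L}$.

By (W4), the vector $(s_{lc})_l$ changes along the segment by at most $(k/4+2)2^{-L}\le1$ in $\ell_1$ norm. Both matrices are $\succeq\lambda I$. So the two bounds hold on the whole segment, with $2^{-h-2}$ and $15$ in place of $2^{-h-1}$ and $14$.

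Taking $h=\min(h_i,c)$ gives (7). If $h_i<c$, then $M_{ic}\succeq B_c^{h_i+1}$, and (W3) gives (6). Otherwise $g_{ic}=1/\lambda$, and (6) follows from $M_{ic}\succeq\lambda I$. ◀

## 4 Correlated Rounding with Small Discrepancy

The algorithm uses two kinds of passes.

- A *weighted pass* uses the classes above and $K=L^2$.
- A *halving pass* uses one class, with $w_i=\phi_i=1$, $g_i=1/\lambda$ and $K=\lambda/2$. Inequality (6) holds automatically for it.

In both cases $s_{ic}$ and $M_{ic}$ are computed from the input of the pass, and
$$q_i=K\sum_cw_{ic}g_{ic}\in(0,\tfrac12].$$
In a halving pass, $q_i=\frac12$. In a weighted pass with a good order, grouping coordinates by level and applying (7) gives
$$\sum_iq_i\sigma_i=K\sum_{i,c}s_{ic}g_{ic}\le15Kd(L+1)^2\le C\mu.\tag{8}$$
Fix a $C^1$ function $\chi$ with $\chi(a)=a$ for $|a|\le\varepsilon$, $|\chi|\le2\varepsilon$ and $|\chi'|\le1$.

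> **Algorithm 1** Pass$(x)$
>
> Set $\omega_c=0\in\mathbb R^m$ for each class $c$. For $i=1,\dots,k$:
> 1. Set $H_{ic}=v_i^\top\omega_c$ and $p_i=x_i-\sum_cs_{ic}\chi(H_{ic})$.
> 2. With a fresh uniform $U_i$, set $Y_i=S(p_i,q_i,U_i)$ and $\xi_i=Y_i-p_i$.
> 3. For each $c$, add $\phi_{ic}\xi_iM_{ic}^{-1}v_i$ to $\omega_c$.
>
> Return $Y$.

The bound on $\chi$ gives
$$|p_i-x_i|\le\eta\sigma_i,\qquad(1-\eta)\sigma_i\le\sigma(p_i)\le(1+\eta)\sigma_i.\tag{9}$$
In particular $p_i\in[0,1]$. The $\xi_i$ are martingale differences with conditional variance at most $2\sigma_i$.

Within any one class, for every vector $a$,
$$\sum_{i>l}s_i(v_i^\top M_l^{-1}a)^2\le a^\top M_l^{-1}a,\tag{10}$$
$$\sum_ls_l(a^\top M_l^{-1}v_l)^2\le2\|a\|^2/\lambda.\tag{11}$$
The first inequality follows from the definition of $M_l$. The second follows by telescoping the identity
$$M_l^{-1}-M_{l-1}^{-1}=\frac{s_lM_l^{-1}v_lv_l^\top M_l^{-1}}{1+s_lv_l^\top M_l^{-1}v_l}.$$

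All random choices in the next algorithm, including the order, are shared among all inputs. The variables $\theta_i,\theta_i'$ are independent and uniform on $(0,1)$.

> **Algorithm 2** Round$(y)$
>
> 1. Move to the grid $2^{-L}\mathbb Z^k$ by setting $x_i=2^{-L}\lfloor2^Ly_i+\theta_i\rfloor$.
> 2. Apply a weighted pass to $x$, obtaining $X^0$.
> 3. Apply $T$ successive halving passes, obtaining $X^1,\dots,X^T$.
> 4. For $i=1,\dots,k$, set $z_i=\mathbf 1[\theta_i'\le X_i^T]$. Return $z$.

To make the error bound hold always, we add a stopping rule. After step $i$ of a pass, the *current point* $P$ has $P_l=Y_l$ for $l\le i$ and $P_l=x_l-\sum_cs_{lc}v_l^\top\omega_c$ for $l>i$. In line 4, $P$ is $X^T$ with the processed coordinates rounded. An *alarm* occurs as soon as either of the following holds:

- during a pass, $|a^\top\omega_c|>\tau:=10L^{-3}$ for some $c$ and some $a\in\{v_1,\dots,v_k,e_1,\dots,e_m\}$;
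- during line 4, $\|P-X^T\|_1>L^3$.

On an alarm we stop and finish by the method of [16]. First move $P$ to the grid with fresh thresholds. Then, for $h=L,\dots,1$, sign the coordinates that are odd multiples of $2^{-h}$ as in Section 2. Negate all these signs with probability $\frac12$, and move each such coordinate by its sign times $2^{-h}$. The result is in $\{0,1\}^k$, has mean $P$, and changes $AP$ by $O(\sqrt L)$ in $\ell_\infty$ norm.

▶ **Lemma 8.** *The output has mean $y$ and always satisfies $\|A(z-y)\|_\infty\le CL^5$.*

**Proof.** One step changes each monitored quantity $a^\top\omega_c$ by at most $1/\lambda$. Up to and including the alarm, all of them are therefore at most $2\tau\le\varepsilon$ in absolute value. Hence $P\in[0,1]^k$ and $\chi$ acts as the identity. Step $i$ then changes $P$ by $\xi_i$ times a vector known before the step. So $P$ is a martingale, and optional stopping gives $\mathbb Ez=y$.

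Step $i$ changes $AP$ by
$$\xi_iv_i-\sum_c\phi_{ic}\xi_i(M_{ic}-\lambda I)M_{ic}^{-1}v_i=\lambda\sum_c\phi_{ic}\xi_iM_{ic}^{-1}v_i.$$
The change since the start of the pass is thus $\lambda\sum_c\omega_c$. All passes together contribute error at most $2\lambda\tau(L+1+T)=O(L^5)$. Line 1 contributes at most $1$, line 4 at most $L^3+1$, and the fallback $O(\sqrt L)$. ◀

▶ **Lemma 9.** *For every grid point $x$, an alarm has probability at most $3\cdot2^{-5L}$.*

**Proof.** Consider the run in which alarms are ignored. By (11) and $\sigma_i\phi_{ic}^2\le s_{ic}$, each martingale $a^\top\omega_c$ has total conditional variance at most $4/\lambda$. By Freedman's inequality it leaves $[-\tau,\tau]$ with probability at most $2e^{-11L}$. There are at most $2^L(3L+1)$ such martingales, so their total contribution is at most $2^{-5L}$.

Now condition on a good order, using Lemma 7. Given $X^T$, the mean of $|z_i-X_i^T|$ is $2\sigma(X_i^T)$. So (2) gives
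$$\mathbb E\exp(\|z-X^T\|_1/L)\le\mathbb E\exp(3\nu(X^T)/L).$$
For $\theta\le3/L$, Lemma 5, (2) and (9) give
$$\mathbb E\exp(\theta\nu(X^{t+1}))\le\mathbb E\exp\big(\tfrac12(1+9/L)\theta\nu(X^t)\big).$$
Iterate this, and then apply (2) and (8) to the weighted pass. The resulting bound is $\exp(C2^{-T}\mu/L)\le2$. An alarm in line 4 therefore has probability at most $2e^{-L^2}$. ◀

## 5 Bounding the Stretch

Until the proof of Theorem 1 we ignore alarms and fix the order. For a weighted pass, we assume that the order is good at its input. Integral coordinates stay fixed and do not affect the others, so we discard them. Each pass is then continuously differentiable in its input, for fixed $U_1,\dots,U_k$.

Consider one pass, and let a dot denote the derivative in a fixed direction $\delta$. Let $\mathcal F_i$ be generated by $U_1,\dots,U_i$. A vector $r$ is *predictable* if each $r_i$ is $\mathcal F_{i-1}$-measurable. Let $J_i,R_i$ be the derivatives of Lemma 5 at step $i$. Products of vectors are taken coordinatewise.

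With $b^c_{il}=\phi_{lc}v_i^\top M_{lc}^{-1}v_l$, we have $H_{ic}=\sum_{l<i}b^c_{il}\xi_l$. Write $\dot p=a\delta+r$, where
$$a_i=1-(1-2x_i)\sum_cw_{ic}\chi(H_{ic})\in[1-\eta,1+\eta].$$
Both $a$ and $r$ are predictable. Define
$$(\Gamma\zeta)_i=-\sum_cs_{ic}\chi'(H_{ic})\sum_{l<i}b^c_{il}\zeta_l.$$
The chain rule gives
$$\dot Y=J(a\delta+r)+R\dot q/q,\qquad r=\Gamma((J-1)r)+\Gamma((J-1)a\delta)+f.\tag{12}$$
Here $f=f^1+f^2+f^3$ records the change in the coefficients:
$$f^1_i=-\sum_c\sigma_i\dot w_{ic}\chi(H_{ic}),\qquad f^2=\Gamma(R\dot q/q),\qquad f^3_i=-\sum_cs_{ic}\chi'(H_{ic})\sum_{l<i}\dot b^c_{il}\xi_l.$$

We measure corrections in the norm $\|r\|_*^2=\sum_ir_i^2/(q_i\sigma_i)$. For any numbers $\beta_{ic}$, Cauchy–Schwarz and the definition of $q_i$ give
$$\Big\|\Big(\sum_cs_{ic}\beta_{ic}\Big)_i\Big\|_*^2\le\frac1K\sum_{i,c}\frac{s_{ic}\beta_{ic}^2}{g_{ic}}.\tag{13}$$
For a bounded predictable vector $\varphi$, let $\mathcal R\varphi$ be the unique solution $r$ of the triangular system $r=\Gamma((J-1)r)+\varphi$. The next lemma controls the cascade of corrections.

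▶ **Lemma 10.** *In either kind of pass:*

1. *$\|\Gamma e_j\|_*^2\le48/K$ always, and $\mathbb E\|\Gamma\zeta\|_*^2\le(48/K)\sum_l\mathbb E\zeta_l^2$ for martingale differences $\zeta_l$.*
2. *$\mathbb E\|\mathcal R\varphi\|_*^2\le4\,\mathbb E\|\varphi\|_*^2$ and $\mathbb E\|\mathcal R\varphi-\varphi\|_*^2\le(192/K)\,\mathbb E\|\varphi\|_*^2$. If $\varphi_i=0$ for all $i\le j$, then the same is true of $\mathcal R\varphi$, and both bounds hold conditionally on $\mathcal F_j$.*

**Proof.** By the monotonicity of $g$, (10) and (6), for every $l$,
$$\sum_c\sum_{i>l}\frac{s_{ic}(b^c_{il})^2}{g_{ic}}\le\sum_c\frac{\phi_{lc}^2\,v_l^\top M_{lc}^{-1}v_l}{g_{lc}}\le48.$$
The $b^c_{il}$ are deterministic. Part 1 now follows from (13), $|\chi'|\le1$ and the orthogonality of martingale differences.

For predictable $r$, the terms $(J_l-1)r_l$ are martingale differences. Their second moments are at most $\mathbb Er_l^2/(q_l\sigma_l)$, by Lemma 5 and (9). So the map $r\mapsto\Gamma((J-1)r)$ has norm at most $\sqrt{48/K}\le\frac12$ with respect to $(\mathbb E\|\cdot\|_*^2)^{1/2}$. This gives part 2. For vectors supported after $j$, the same argument applies given $\mathcal F_j$. ◀

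▶ **Lemma 11.** *In a weighted pass with $\delta=e_j$, both $\mathbb E\|f\|_*^2$ and $\mathbb E\|R\dot q/q\|_Y^2$ are at most $CL^{-4}$. In a halving pass, $\mathbb E\|f\|_*^2\le C\|\delta\|_x^2/\lambda$ for every $\delta$, and $\mathbb E\|f\|_*^2\le C/\lambda$ for $\delta=e_j$.*

**Proof.** We begin with $f^3$. Fix a class and write $|v|_l^2=v^\top M_l^{-1}v$. For $\beta\in\mathbb R^k$, define the nonnegative quadratic form
$$\Theta(\beta)=\sum_l\frac{s_l}{g_l}\Big|\sum_{i>l}\beta_i(v_i^\top M_l^{-1}v_l)v_i\Big|_l^2.$$
We have $\dot b_{il}=v_i^\top M_l^{-1}(\dot\phi_lv_l-\phi_l\dot M_lM_l^{-1}v_l)$. Apply (13), orthogonality of the $\xi_l$, monotonicity of $g$, (10) and (6). They show that this class contributes at most
$$C\sum_l\sigma_l\dot\phi_l^2/w_l+C\,\Theta(\dot s)\tag{14}$$
to the bound on $K\,\mathbb E\|f^3\|_*^2$.

Cauchy–Schwarz gives $|\sum_{i>l}\alpha_iv_i|_l^2\le\sum_i\alpha_i^2/s_i$ for all numbers $\alpha_i$. Combining this with (11) gives the first bound below, and combining (6) with (11) gives the second:
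$$\Theta(\beta)\le\frac2{\lambda\min_lg_l}\sum_i\frac{\beta_i^2}{s_i},\qquad\Theta(w_je_j)\le96\sum_ls_l(v_j^\top M_l^{-1}v_l)^2\le\frac C\lambda.\tag{15}$$
In a halving pass, $f=f^3$, $\dot\phi=0$ and $\dot s=(1-2x)\delta$. Both claims about such a pass follow.

In a weighted pass, $\dot s=\sigma\dot w+(1-2x_j)w_je_j$ and $g_l\ge\rho_c$. By (W4) and (15), expression (14) is at most $CL^4/\lambda$.

For $f^1$, inequality (11) gives $\mathbb E\chi(H_{ic})^2\le\mathbb EH_{ic}^2\le4/\lambda$. By (13) and (W4), each class contributes at most $CL^4/\lambda$ to the bound on $K\,\mathbb E\|f^1\|_*^2$. Summing over classes,
$$\mathbb E\|f^1\|_*^2+\mathbb E\|f^3\|_*^2\le CL^5/(K\lambda)=CL^{-4}.$$

Finally, Lemma 5, Cauchy–Schwarz and (W4) give
$$\mathbb E\|R\dot q/q\|_Y^2\le C\sum_i\frac{\sigma_i\dot q_i^2}{q_i}\le CK\sum_{i,c}\frac{\sigma_ig_{ic}\dot w_{ic}^2}{w_{ic}}\le\frac{CKL^4}{\lambda^2}=CL^{-8}.$$
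The coordinates of $R\dot q/q$ are martingale differences, so Lemma 10 gives $\mathbb E\|f^2\|_*^2\le CL^{-8}$ as well. ◀

We need three further facts. First, for predictable $r$, Lemma 5 and (9) give
$$\mathbb E\|Jr\|_1=\mathbb E\|r\|_1\le\Big(\sum_iq_i\sigma_i\Big)^{1/2}\mathbb E\|r\|_*,\qquad\mathbb E\|Jr\|_Y^2\le\frac{\mathbb E\|r\|_*^2}{1-\eta}.\tag{16}$$
If $r$ is supported after $j$, these also hold conditionally on $\mathcal F_j$.

Second, if $W\ge0$ is $\mathcal F_j$-measurable and $\mathbb E[W\mid\mathcal F_{j-1}]\le\beta$, then
$$\mathbb E[W\nu(Y)]\le\beta\Big(1+(1+\eta)\sum_iq_i\sigma_i\Big).\tag{17}$$
To see this, condition on $\mathcal F_{j-1}$ for the terms $i<j$, use $\sigma(Y_j)\le1$, and condition on $\mathcal F_{i-1}$ for the terms $i>j$.

Third, for $\delta=e_j$, linearity of (12) gives
$$r=\zeta r'+\mathcal Rf,\qquad r'=\mathcal R\Gamma e_j,\qquad\zeta=(J_j-1)a_j.\tag{18}$$
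Here $\mathbb E[|\zeta|\mid\mathcal F_{j-1}]\le3$, and $\mathbb E[\|r'\|_*^2\mid\mathcal F_j]\le C/K$ by Lemma 10. We use only the first moment of the scalar $\zeta$, since its second moment can be large.

Return to Algorithm 2, and put $N_t=\nu(X^t)+2^{T-t}$.

▶ **Lemma 12.** *We can write $\partial X^0/\partial x_j=D_0e_j+\delta^0$, where $D_0\ge0$ and*
$$\mathbb ED_0\le2,\qquad\mathbb E[D_0N_0]\le C\mu,\qquad\mathbb E\|\delta^0\|_1\le C\sqrt d,\qquad\mathbb E\big[\sqrt{N_0}\,\|\delta^0\|_{X^0}\big]\le CL\sqrt d.$$

**Proof.** Take $D_0=J_ja_j$. The first two bounds follow from Lemma 5, (17) and (8). By (12) and (18), $\delta^0=\zeta Jr'+\delta'$, where $\delta'=J\mathcal Rf+R\dot q/q$.

Lemmas 10 and 11 and (16) give $\mathbb E\|\delta'\|_{X^0}^2\le CL^{-4}$. Since $\mathbb EN_0\le C\mu$, inequality (1) and Cauchy–Schwarz give
$$\mathbb E\|\delta'\|_1\le\mathbb E\big[\sqrt{N_0}\,\|\delta'\|_{X^0}\big]\le C\sqrt\mu/L^2\le C\sqrt d.$$

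The main term is the first generation of corrections. By (10), (6) and (7),
$$\|\Gamma e_j\|_1\le\sum_c\phi_{jc}\Big(\sum_{i>j}s_{ic}\Big)^{1/2}\big(v_j^\top M_{jc}^{-1}v_j\big)^{1/2}\le C\sqrt d.$$
For the later generations, Lemma 10 gives $\mathbb E[\|r'-\Gamma e_j\|_*^2\mid\mathcal F_j]\le C/K^2$. By (16) and (8),
$$\mathbb E[\|Jr'\|_1\mid\mathcal F_j]\le C\sqrt d+C\sqrt\mu/K\le C\sqrt d.$$
Together with $\mathbb E|\zeta|\le3$, this proves the third bound. For the fourth, (16) and (17) give
$$\mathbb E\big[|\zeta|\sqrt{N_0}\,\|Jr'\|_{X^0}\big]\le\big(\mathbb E[|\zeta|N_0]\big)^{1/2}\big(\mathbb E[|\zeta|\,\|Jr'\|_{X^0}^2]\big)^{1/2}\le C\sqrt{\mu/K}\le CL\sqrt d.\tag{19}$$
◀

A halving pass roughly doubles the squared norm of a perturbation and halves $N_t$. Their product is nearly preserved, which gives the next lemma.

▶ **Lemma 13.** *If the order is good at $x$, then $\mathbb E\|\partial X^T/\partial x_j\|_1\le C\sqrt d$.*

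**Proof.** Consider the pass from $X^t$ to $X^{t+1}$, and let $r(\delta)$ be the solution of (12) for direction $\delta$. We maintain the decomposition $\partial X^t/\partial x_j=D_te_j+\delta^t$ by setting
$$D_{t+1}=J_ja_jD_t,\qquad\delta^{t+1}=Ja\delta^t+Jr(\delta^t)+D_tJr(e_j).$$
Let $\mathbb E_t$ denote expectation given all earlier passes. Lemmas 5, 10 and 11 and (16) give
$$\mathbb E_tN_{t+1}\le\tfrac{1+\eta}2N_t,\qquad\mathbb E_t\|Ja\delta^t\|_{X^{t+1}}^2\le\tfrac{2(1+\eta)^2}{1-\eta}\|\delta^t\|_{X^t}^2,\qquad\mathbb E_t\|Jr(\delta^t)\|_{X^{t+1}}^2\le\tfrac C\lambda\|\delta^t\|_{X^t}^2.$$
Splitting $r(e_j)$ as in (18) and arguing as in (19), now with $K=\lambda/2$, gives
$$\mathbb E_t\big[\sqrt{N_{t+1}}\,\|Jr(e_j)\|_{X^{t+1}}\big]\le C\sqrt{N_t/\lambda}.$$

Since $N_t\ge2$ for $t<T$, inequality (17) gives $\mathbb E_t[J_ja_jN_{t+1}]\le(1+\eta)^2N_t$. Also $\mathbb E_t[J_ja_j]\le1+\eta$. As $T\le2L$, it follows that $\mathbb ED_t\le C$ and $\mathbb E[D_tN_t]\le C\mu$ for all $t$. Hence $\mathbb E[D_t\sqrt{N_t}]\le C\sqrt\mu$.

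Put $\Psi_t=\mathbb E[\sqrt{N_t}\,\|\delta^t\|_{X^t}]$. Conditional Cauchy–Schwarz and the bounds above yield
$$\Psi_{t+1}\le(1+C/L)\Psi_t+C\sqrt{\mu/\lambda}.$$
We have $\sqrt{\mu/\lambda}\le C\sqrt d\,L^{-3/2}$, so Lemma 12 implies $\Psi_t\le CL\sqrt d$ for all $t$. Finally, apply (1) to the last two terms of $\delta^{t+1}$:
$$\mathbb E\|\delta^{t+1}\|_1\le(1+\eta)\,\mathbb E\|\delta^t\|_1+\frac{C(\Psi_t+\sqrt\mu)}{\sqrt\lambda}\le(1+\eta)\,\mathbb E\|\delta^t\|_1+C\sqrt d\,L^{-3/2}.$$
Thus $\mathbb E\|\delta^T\|_1\le C\sqrt d$, and adding $\mathbb ED_T\le C$ proves the lemma. ◀

**Proof (of Theorem 1).** Properties 1 and 2 are Lemma 8.

For property 3, let $x,x'$ be adjacent grid points. If the order is good on the segment between them, integrating Lemma 13 gives $\mathbb E\|X^T(x)-X^T(x')\|_1\le C\sqrt d\,2^{-L}$. The endpoints are covered by continuity. The shared thresholds of line 4 preserve this distance in expectation. By Lemmas 7 and 9, bad orders and alarms add at most $7k2^{-5L}\le2^{-L}$.

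The stretch is therefore $O(\sqrt d)$ for adjacent grid points, and by the triangle inequality for all grid points. Line 1 is independent of the later lines and satisfies $\mathbb E\|x-x'\|_1=\|y-y'\|_1$. This proves property 3.

For the running time, the only implicit objects are the solutions of (3). Multiply all $\sigma_i$ by a parameter running from $0$ to $1$, and follow the solution from $\lambda I$ by Newton's method. Along this path $\lambda I\preceq Q\preceq(\lambda+k)I$. The first two derivatives of the equation are bounded by $2^{O(L)}$, and so is the inverse of its linearization, by the proof of Lemma 6. Hence $2^{O(L)}$ steps give $O(kL^2)$ correct bits.

Applying the right side of (3) once more ensures $Q\succeq\lambda I$. The approximate weights then satisfy (W1), which is all that Lemma 8 and the Freedman estimate in Lemma 9 require. Except with probability $O(2^{-5L})$, every $U_i$ lies in $[2^{-7L},1-2^{-7L}]$, and then each of the $O(kL)$ steps is $2^{O(L)}$-Lipschitz. The approximation thus changes the output with probability $O(2^{-5L})$, which the argument for property 3 absorbs. ◀

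## 6 Uniform Matroids and MML with Side Constraints

We use the sampler of [2], as analyzed in [7, Corollaries 1.4 and 1.5]. It is a correlated rounding of stretch at most $12$ whose output size is the floor or ceiling of the input sum. Its law is a projection of a maximum-entropy distribution on sets of fixed size. It is therefore negatively associated [6] and obeys Chernoff bounds.

**Proof (of Theorem 3).** Append an all-ones row to $A$ and divide the matrix by $\sqrt2$. Run Algorithm 2 with $L=\max\{L_0,\lceil\log_2(n+m+k)\rceil\}$, obtaining $z$. Put $\Delta=\sum_i(z_i-y_i)$. There is a fixed $B=\Theta(L^5)$ such that $|\Delta|\le B$ and $\|A(z-y)\|_\infty\le B$ always. Define
$$M=\max\{B,\nu(y)\},\qquad\beta=B/M,\qquad g_i=(1-\beta)\sigma(y_i)/M,$$
$$\hat y=y+(1-\beta)(z-y)-\Delta g.$$
Since $|\Delta g_i|\le\beta\sigma(y_i)$, we have $\hat y\in[0,1]^k$. Also $\sum_i\hat y_i=\sum_iy_i$, $\mathbb E\hat y=y$ and $\|A(\hat y-y)\|_\infty\le2B$. Round $\hat y$ with the sampler above, using independent shared randomness, and output the result $\hat z$. Its marginals and size are as required.

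Consider two inputs at $\ell_1$ distance $\ell$. Their parameters satisfy $|\beta-\beta'|\le\ell/M$ and $\|g-g'\|_1\le3\ell/B$. Moreover $\|g\|_1\le1$ and $\mathbb E\|z-y\|_1=2\nu(y)\le2M$. Hence
$$\mathbb E\|\hat y-\hat y'\|_1\le2\,\mathbb E\|z-z'\|_1+C\ell,$$
and the stretch is $O(\sqrt d)$.

For the error, let $\Lambda(X)=\sum_i[(1-y_i)X_i+y_i(1-X_i)]$. Then $\Lambda(z)=\|z-y\|_1$, and $\Lambda\le2\nu(y)+1$ after line 1. Each summand lies in $[0,1]$. By (9), its conditional mean after a pass is at most $1+\eta$ times its value before the pass. Ignoring alarms and applying (2) backwards through line 4 and the $T+1$ passes gives
$$\mathbb E\exp(\Lambda(z)/(CL))\le\exp((2\nu(y)+1)/L).$$
By Markov's inequality and Lemma 9, $\|z-y\|_1\le C(\nu(y)+L^2)$ except with probability $O(2^{-5L})$. In that case $\|\hat y-z\|_1\le\beta\|z-y\|_1+B\le CB$.

Given such a $z$, apply Chernoff bounds to $\sum_{i:z_i=0}\hat z_i$ and $\sum_{i:z_i=1}(1-\hat z_i)$. They show that $\|\hat z-z\|_1\le CB$ except with probability $O(2^{-5L})$, and then $\|A(\hat z-y)\|_\infty\le CB$. A union bound over the $n$ points completes the proof. ◀

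**Proof (of Theorem 4).** Relax each $z^u$ to $y^u\in[0,1]^k$, keeping all constraints, and solve the resulting linear program. Round by Theorem 3. Assignment costs are preserved in expectation, separation costs grow by a factor $O(\sqrt d)$, and the integer cardinality bounds hold. Repeat until all $n$ error bounds hold. Each attempt succeeds with probability at least $\frac12$ and costs are nonnegative, so this at most doubles the expected cost. ◀

## 7 A Tight Lower Bound

**Proof (of Theorem 2).** For each polynomial $P$ over $\mathbb F_p$ of degree at most $t$ with $P(0)=0$, take the column
$$p^{-1/2}\big(e^{2\pi\mathrm iP(a)/p}\big)_{a\in\mathbb F_p}\in\mathbb C^p=\mathbb R^{2p}.$$
The $p$ polynomials of degree at most one give orthonormal columns, so $p\le d\le2p$. Weil's bound [21] states that $|\sum_ae^{2\pi\mathrm iP(a)/p}|\le(t-1)\sqrt p$ when $1\le\deg P\le t<p$. Distinct columns therefore have inner product at most $\gamma=t/\sqrt p$ in absolute value. A stretch $\alpha\le\sqrt d/(3t)$ satisfies $\gamma\alpha\le\frac12$.

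Let $S\subseteq[k]$ be uniformly random and independent of the rounding. Write $z(S)=z(\frac12\mathbf 1_S)$, which is almost surely supported on $S$. Put $\epsilon_i=1$ if $i\in S$ and $\epsilon_i=-1$ otherwise. Let $c_i(S)=2z_i(S\cup\{i\})-1$, a sign that does not depend on $\epsilon_i$. Define
$$F=\sum_{i\in S}c_iv_i=2A\big(z(S)-\tfrac12\mathbf 1_S\big),\qquad G=\sum_i\epsilon_ic_iv_i.$$

For a function $h$ of $S$, let $\partial_ih=\frac12(h(S\cup\{i\})-h(S\setminus\{i\}))$. Then $\mathbb E[\epsilon_ih]=\mathbb E\,\partial_ih$. Toggling $i$ moves the input by $\frac12$, so the stretch bound gives
$$\mathbb E\sum_{l\in S\setminus\{i\}}|\partial_ic_l|\le\alpha/2.$$
Since $\partial_ic_l$ does not depend on $\epsilon_l$, it follows that $\sum_{l\ne i}\mathbb E|\partial_ic_l|\le\alpha$.

Now $\partial_iF=\frac12c_iv_i+\sum_{l\in S\setminus\{i\}}(\partial_ic_l)v_l$. Therefore
$$\mathbb E\langle F,G\rangle=\sum_i\mathbb E[c_i\langle v_i,\partial_iF\rangle]\ge\frac k2(1-\gamma\alpha)\ge\frac k4.$$
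On the other hand,
$$\mathbb E\|G\|_2^2=k+\sum_{i\ne l}\langle v_i,v_l\rangle\,\mathbb E[(\partial_lc_i)(\partial_ic_l)]\le k(1+\gamma\alpha)\le\frac{3k}2.$$
By Cauchy–Schwarz, $\mathbb E\|F\|_2^2\ge k/24$. So some $y=\frac12\mathbf 1_S$ has $\mathbb E\|A(z(y)-y)\|_2^2\ge k/96$. Dividing by the number of rows, $2p$, proves the theorem. ◀
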